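\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TG}{\Theta_{\mathrm{GTD2}}}
\newcommand{\tG}{\theta_{\mathrm{GTD2}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\title{R-GTD Error Bounds: A Short Proof for Singular and Nonsingular Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized gradient temporal-difference learning (R-GTD) is an off-policy evaluation method whose solution is unique even if the feature interaction matrix (FIM) is singular. The main theorem of Na and Lee bounds its prediction error as the penalty parameter $c$ grows, with remainder $O(1/c)$ in general and $O(1/c^2)$ for a nonsingular FIM. Their proof expands a matrix inverse separately in the two cases. We derive both bounds from one observation: the R-GTD solution is bounded uniformly in $c$, and an explicit correction of size $O(1/c)$ turns it into an exact GTD2 solution. The proof uses no series, diagonalization or limit, and it gives explicit remainders for every $c>0$. It also closes a gap, because the singular expansion used in the original proof is false in general. We give a counterexample and the corrected expansion.
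\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning~\citep{sutton1988} estimates a value function from sampled transitions, but it can diverge when the data are off-policy and the value function is approximated. The GTD2 algorithm~\citep{sutton2009} avoids this for linear approximation by minimizing the mean-square projected Bellman error (MSPBE). Its usual analysis assumes that a certain matrix, the \emph{feature interaction matrix} (FIM), is nonsingular. Otherwise the minimizers form an unbounded affine set, and the projected Bellman equation may have no solution.

Regularization is the standard remedy. Ridge penalties have been used for gradient TD critics~\citep{zhang2020cofpac}, and to handle singular matrices in density-ratio estimation~\citep{zhang2020dice} and average-reward evaluation~\citep{zhang2021}. \citet{lee2023} derived regularized variants of GTD2 from saddle-point problems. Building on that work, \citet{na2026} introduced R-GTD, which penalizes the norm of the approximate value function. Their main theorem~\citep[Theorem~4.4]{na2026} bounds the distance between the R-GTD prediction and the projection of the true value function, with no assumption on the FIM. To prove it, they first seek the limit of the R-GTD solution as the penalty parameter $c$ tends to infinity. This takes six auxiliary linear-algebra lemmas and two Neumann expansions.

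In this paper, we show that the limit is not needed. The theorem only asks for \emph{some} GTD2 solution near the R-GTD solution, and that point may depend on $c$. Such a point can be read off from the optimality condition. The tools are classical: a norm bound from Tikhonov regularization~\citep{engl1996}, and the fact that the residual of a linear system controls the distance to its solution set~\citep{hoffman1952}. Appendix~\ref{app:comparison} compares the argument with earlier ones.

The contributions are the following.
\begin{enumerate}
\item[(a)] We prove both parts of the main theorem of~\citep{na2026} under the original assumptions, with explicit remainders for all $c>0$ (Theorem~\ref{thm:main}). Given the definitions, the entire proof is Appendices~\ref{app:lemma} and~\ref{app:main}.
\item[(b)] We show that the singular expansion in~\citep[Lemma~4.3]{na2026} fails on a three-state example, and we correct it (Proposition~\ref{prop:limit}).
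\item[(c)] For completeness, we prove directly that the stochastic iterates converge to the R-GTD solution (Theorem~\ref{thm:as}).
\end{enumerate}
Part (a) uses neither (b) nor (c).

\section{Preliminaries}
\subsection{Markov decision process}
Consider a Markov decision process with finite state space $\mathcal S$, finite action space, transition kernel $P$, reward function $r$ and discount factor $\gamma\in(0,1)$. A target policy $\pi$ has transition matrix $P^\pi$, expected reward vector $R^\pi$ and value function $V^\pi=\sum_{k\ge0}\gamma^k(P^\pi)^kR^\pi$. Data come from a behavior policy $\beta$, whose state distribution $d^\beta$ is positive everywhere. Let $D^\beta=\operatorname{diag}(d^\beta)$. The feature matrix $\Phi\in\R^{|\mathcal S|\times q}$ has rows $\phi(s)^\top$ and full column rank.

For $Q\succ0$, write $\|x\|_Q=(x^\top Qx)^{1/2}$. Let $\Pi_{\mathcal R(\Phi)}$ be the projection onto the range of $\Phi$ in the norm $\|\cdot\|_{D^\beta}$. The \emph{true projected solution} $\theta_*^\pi$ is defined by $\Phi\theta_*^\pi=\Pi_{\mathcal R(\Phi)}V^\pi$.

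\subsection{Review of GTD2}
Define
\begin{gather*}
M:=\Phi^\top D^\beta(\gamma P^\pi-I)\Phi,\qquad
B:=\Phi^\top D^\beta\Phi\succ0,\qquad
b:=\Phi^\top D^\beta R^\pi,\\
G:=M^\top B^{-1}M\succeq0,\qquad g:=M^\top B^{-1}b.
\end{gather*}
The matrix $M$ is the FIM. GTD2 addresses the following problem.

\begin{problem}\label{prob:gtd2}
Minimize over $\theta\in\R^q$ the function
\[
\mathrm{MSPBE}(\theta):=\tfrac12\bigl\|\Pi_{\mathcal R(\Phi)}(R^\pi+\gamma P^\pi\Phi\theta-\Phi\theta)\bigr\|_{D^\beta}^2 .
\]
\end{problem}

Since $\Pi_{\mathcal R(\Phi)}=\Phi B^{-1}\Phi^\top D^\beta$, this function equals $\frac12\|M\theta+b\|_{B^{-1}}^2$. Its gradient is $G\theta+g$, so its set of minimizers is
\[
\TG:=\{\theta\in\R^q: G\theta+g=0\}.
\]
This affine set is nonempty. Indeed, $x^\top Gx=\|Mx\|_{B^{-1}}^2$ gives $\Null(G)=\Null(M)$, and taking orthogonal complements gives $\Range(G)=\Range(M^\top)\ni g$. If $M$ is nonsingular, the only element of $\TG$ is $\tG:=-G^{-1}g$.

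\section{Regularized GTD}
We recall the objective and the algorithm of~\citet{na2026}. Fix $c>0$.

\begin{problem}\label{prob:rgtd}
Minimize over $\theta\in\R^q$ the function $c\,\mathrm{MSPBE}(\theta)+\frac12\|\Phi\theta\|_{D^\beta}^2$.
\end{problem}

The Hessian $cG+B$ is positive definite. The minimizer is therefore the unique solution $\theta_c$ of
\begin{equation}\label{eq:normal}
G\theta_c+g+\tfrac1cB\theta_c=0 .
\end{equation}
This vector is called $\theta_{\mathrm{RGTD}}$ in~\citep{na2026}; our notation records its dependence on $c$.

The algorithm seeks a saddle point of the convex--concave function
\[
L(\theta,w,\lambda):=\tfrac12\|\theta\|_B^2+\tfrac c2\|w\|_B^2+\lambda^\top(M\theta+b+Bw).
\]
The stationarity conditions are
\begin{equation}\label{eq:kkt}
B\theta+M^\top\lambda=0,\qquad cBw+B\lambda=0,\qquad M\theta+b+Bw=0.
\end{equation}
Eliminating $w$ and $\lambda$ gives~\eqref{eq:normal}. The unique saddle point is thus $(\theta_c,w_c,\lambda_c)$, where $w_c:=-B^{-1}(M\theta_c+b)$ and $\lambda_c:=-cw_c$.

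Starting from any fixed $(\theta_0,w_0,\lambda_0)$, R-GTD draws i.i.d.\ transitions with $s_k\sim d^\beta$, $a_k\sim\beta(\cdot|s_k)$ and $s_k'\sim P(\cdot|s_k,a_k)$, and sets
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\bigl((\phi_k-\gamma\rho_k\phi_k')\phi_k^\top\lambda_k-\phi_k\phi_k^\top\theta_k\bigr),\\
w_{k+1}&=w_k-\alpha_k\phi_k\phi_k^\top(cw_k+\lambda_k),\\
\lambda_{k+1}&=\lambda_k+\alpha_k\phi_k\bigl(\rho_k\,r(s_k,a_k,s_k')+(\gamma\rho_k\phi_k'-\phi_k)^\top\theta_k+\phi_k^\top w_k\bigr).
\end{aligned}
\end{equation}
Here $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$. As usual for importance sampling, $\beta(a|s)>0$ whenever $\pi(a|s)>0$.

\section{Convergence of R-GTD}
We first record that the algorithm finds $\theta_c$. We then turn to the main theorem, which concerns the accuracy of $\theta_c$.

\subsection{Convergence to the saddle point}
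\begin{theorem}[{\citep[Theorem~4.1]{na2026}}]\label{thm:as}
Suppose that the deterministic step sizes $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then the iterates~\eqref{eq:alg} converge almost surely to $(\theta_c,w_c,\lambda_c)$.
\end{theorem}

The original proof combines a stability theorem for primal--dual dynamics~\citep{qu2019} with the ODE method~\citep{borkar2000}. Appendix~\ref{app:as} gives a proof whose only outside input is that nonnegative supermartingales converge almost surely.

\subsection{Error bounds relative to the true projected solution}
\paragraph{Notation.}
Fix any $\bar\theta\in\TG$. Let $G^\dagger$ be the pseudoinverse of $G$. We use only that $GG^\dagger y=y$ for $y\in\Range(G)$, so any linear right inverse on this range would also do. Put
\[
T:=G^\dagger B,\qquad
C_j:=\max\bigl\{\|\Phi T^j\theta\|_2:\ \|\theta\|_B\le\|\bar\theta\|_B\bigr\}\quad(j=1,2).
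\]
The constants $C_1,C_2$ are finite and independent of $c$. Let $S:=\Phi\TG$, and let $\Pi_S$ and $\dist(\cdot,S)$ be the Euclidean projection onto and distance to this affine set. If $M$ is nonsingular, put $K:=G^{-1}BG^{-1}g$, as in~\citep{na2026}.

\medskip
One lemma serves both the singular and the nonsingular case.

\begin{lemma}\label{lem:key}
For every $c>0$,
\[
\|\theta_c\|_B\le\|\bar\theta\|_B
\qquad\text{and}\qquad
\theta_c+\tfrac1cT\theta_c\in\TG .
\]
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. The triangle inequality now yields the main theorem of~\citep{na2026}, with its $O(1/c)$ and $O(1/c^2)$ terms made explicit.

\begin{theorem}[Main theorem]\label{thm:main}
For every $c>0$, whether or not $M$ is singular,
\begin{equation}\label{eq:main1}
\|\Phi\theta_c-\Phi\theta_*^\pi\|_2\le
\dist(\Phi\theta_*^\pi,S)
+\bigl\|\Pi_S(\Phi\theta_c)-\Pi_S(\Phi\theta_*^\pi)\bigr\|_2+\frac{C_1}{c}.
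\end{equation}
If $M$ is nonsingular, then $\TG=\{\tG\}$, the middle term vanishes, and moreover
\begin{equation}\label{eq:main2}
\|\Phi\theta_c-\Phi\theta_*^\pi\|_2\le
\|\Phi\tG-\Phi\theta_*^\pi\|_2+\frac{\|\Phi\|_2\|K\|_2}{c}+\frac{C_2}{c^2}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. We do not assume that the projected Bellman equation $M\theta+b=0$ is solvable.

Although the theorem does not require the limit of $\theta_c$, Lemma~\ref{lem:key} also identifies it. The limit is the weighted minimum-norm least-squares solution, as the classical theory predicts~\citep{elden1982,engl1996}.

\begin{proposition}\label{prop:limit}
Let $\theta_\infty$ be the point of $\TG$ with the smallest norm $\|\theta\|_B=\|\Phi\theta\|_{D^\beta}$. Then
\[
\|\theta_c-\theta_\infty\|_B\le\tfrac1c\|T\theta_c\|_B=O(1/c).
\]
\end{proposition}

See Appendix~\ref{app:limit} for the proof. In~\citep[Lemma~4.3]{na2026}, the limit is instead stated to be the point of $\TG$ with the smallest \emph{Euclidean} norm. The two points agree if $B$ maps $\Null(G)$ into itself, but they can differ otherwise. Appendix~\ref{app:toy} gives an example, which also shows that the remainder in~\eqref{eq:main1} cannot be improved to $o(1/c)$.

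\section{Conclusion and limitations}
Both error bounds for R-GTD follow from a uniform bound on $\theta_c$ and an exact correction that moves $\theta_c$ into the GTD2 solution set. The main theorem of~\citep{na2026} therefore holds, although the singular expansion originally used to prove it must be amended. As in that work, the analysis covers linear function approximation, and the convergence of the iterates is asymptotic and assumes i.i.d.\ samples. The constants $C_1,C_2$ involve $G^\dagger$, so they can be large when the FIM has small nonzero singular values.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
Since $g=-G\bar\theta$, equation~\eqref{eq:normal} reads
\begin{equation}\label{eq:identity}
G(\bar\theta-\theta_c)=\tfrac1cB\theta_c .
\end{equation}
Multiply by $(\bar\theta-\theta_c)^\top$. The left side becomes nonnegative, so
$\|\theta_c\|_B^2\le\bar\theta^\top B\theta_c\le\|\bar\theta\|_B\|\theta_c\|_B$.
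This proves the first claim.

Equation~\eqref{eq:identity} also shows that $B\theta_c\in\Range(G)$, so $GT\theta_c=B\theta_c$. Hence
$G(\theta_c+\frac1cT\theta_c)=G\theta_c+\frac1cB\theta_c=-g$,
which is the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By the first claim of Lemma~\ref{lem:key}, $\|\Phi T^j\theta_c\|_2\le C_j$ for $j=1,2$.

\medskip\noindent\textbf{(a) General case.}
By the second claim, $\Phi\theta_c+\frac1c\Phi T\theta_c\in S$. Hence $\|\Phi\theta_c-\Pi_S(\Phi\theta_c)\|_2\le C_1/c$. The triangle inequality along the points
\[
\Phi\theta_c,\quad \Pi_S(\Phi\theta_c),\quad \Pi_S(\Phi\theta_*^\pi),\quad \Phi\theta_*^\pi
\]
gives~\eqref{eq:main1}.

\medskip\noindent\textbf{(b) Nonsingular case.}
Now $T=G^{-1}B$ and $K=-T\tG$. The second claim says that $\theta_c=\tG-\frac1cT\theta_c$. Substituting this equation into itself once gives
\[
\theta_c=\tG+\tfrac1cK+\tfrac1{c^2}T^2\theta_c .
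\]
Subtract $\theta_*^\pi$, multiply by $\Phi$ and take norms to obtain~\eqref{eq:main2}. \qed

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Work in the inner product $x^\top By$. The set $\TG$ is a translate of $\Null(G)$, so its minimum-norm point $\theta_\infty$ is orthogonal to $\Null(G)$. So is $\theta_c$, because~\eqref{eq:identity} gives $v^\top B\theta_c=0$ whenever $Gv=0$. Thus $\theta_c-\theta_\infty$ is orthogonal to $\Null(G)$, and $\theta_\infty$ is the point of $\TG$ nearest to $\theta_c$. In particular, it is at least as near as $\theta_c+\frac1cT\theta_c\in\TG$, which is the stated inequality. The right side is $O(1/c)$ because $\|\theta_c\|_B\le\|\bar\theta\|_B$. \qed

\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
We use a quadratic Lyapunov function with a primal--dual cross term, a device also used by~\citet{qu2019}, followed by the supermartingale argument of~\citet{robbins1971}.

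Write $z_k=(\theta_k,w_k,\lambda_k)$. The update~\eqref{eq:alg} has the form $z_{k+1}=z_k+\alpha_k\xi_k$ with $\xi_k=h_k-A_kz_k$. The pairs $(A_k,h_k)$ are i.i.d., take finitely many values, and have means
\[
A=\begin{bmatrix}B&0&M^\top\\0&cB&B\\-M&-B&0\end{bmatrix},\qquad
h=\begin{bmatrix}0\\0\\b\end{bmatrix}.
\]
Let $e_k:=z_k-(\theta_c,w_c,\lambda_c)$, and let $\mathcal F_k$ be generated by the samples before step $k$. By~\eqref{eq:kkt}, $\mathbb E[\xi_k\mid\mathcal F_k]=-Ae_k$.

For $e=(x,y,v)\in\R^{3q}$ and $0<\varepsilon<1$, the quadratic form $W(e):=\frac12\|e\|_2^2+\varepsilon y^\top v$ is positive definite. Using $c\,v^\top By\ge-\frac12\|v\|_B^2-\frac{c^2}{2}\|y\|_B^2$, we obtain
\begin{align*}
\nabla W(e)^\top Ae
&=\|x\|_B^2+c\|y\|_B^2+\varepsilon\bigl(\|v\|_B^2+c\,v^\top By-\|y\|_B^2-y^\top Mx\bigr)\\
&\ge\Bigl[\|x\|_B^2+c\|y\|_B^2-\varepsilon\bigl((1+\tfrac{c^2}{2})\|y\|_B^2+y^\top Mx\bigr)\Bigr]+\tfrac\varepsilon2\|v\|_B^2 .
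\end{align*}
Fix $\varepsilon$ so small that the bracket is positive definite in $(x,y)$. Then $\nabla W(e)^\top Ae\ge2\mu W(e)$ for some $\mu>0$ and all $e$.

Put $W_k:=W(e_k)$. Since $(A_k,h_k)$ is bounded, there is a constant $C$ with $W(\xi_k)\le C(1+W_k)$. Choose $k_0$ such that $C\alpha_k\le\mu$ for all $k\ge k_0$. For these $k$, the identity $W_{k+1}=W_k+\alpha_k\nabla W(e_k)^\top\xi_k+\alpha_k^2W(\xi_k)$ gives
\[
\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-\mu\alpha_kW_k+C\alpha_k^2 .
\]
Therefore
\[
W_k+\mu\sum_{j=k_0}^{k-1}\alpha_jW_j+C\sum_{j\ge k}\alpha_j^2\qquad(k\ge k_0)
\]
is a nonnegative supermartingale, and it converges almost surely to a finite limit. On that event the nondecreasing middle sum is bounded, so $\sum_j\alpha_jW_j<\infty$ and $W_k$ converges. Since $\sum_j\alpha_j=\infty$, the limit of $W_k$ is zero. Hence $e_k\to0$. \qed

\section{Comparison with prior arguments}\label{app:comparison}
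\paragraph{1. Expansion of the inverse.}
\citet{na2026} expand $(G+B/c)^{-1}$ around $G$ when $G$ is nonsingular. Otherwise they expand around $G+H/c$, where $H$ is the Euclidean projection onto $\Null(G)$. They then deduce a distance estimate and apply the triangle inequality. We keep this last step, and Lemma~\ref{lem:key} replaces the rest.

The gap in their singular expansion lies in a factorization. The correct one is
\[
G+\tfrac1cB=\bigl(G+\tfrac1cH\bigr)\Bigl[I+\tfrac1c\bigl(G+\tfrac1cH\bigr)^{-1}(B-H)\Bigr],
\]
and their proof omits the inverse inside the bracket. Since $\frac1c(G+\frac1cH)^{-1}=\frac1cG^\dagger+H$, the bracket need not tend to $I$.

\paragraph{2. Spectral arguments.}
After the change of variables $\theta\mapsto B^{1/2}\theta$, Problem~\ref{prob:rgtd} is ordinary Tikhonov regularization. Its rates can therefore also be obtained by the textbook method~\citep{engl1996}: take a singular value decomposition, separate the zero singular values, expand the remaining scalar factors, and transform back. In reinforcement learning, \citet{zhang2020dice} use an eigendecomposition to study a vanishing ridge penalty with a singular matrix, and \citet{zhang2021} treat the ridge bias of average-reward gradient TD methods. Lemma~\ref{lem:key} needs neither the change of variables nor the spectral theorem. It uses one application of the Cauchy--Schwarz inequality and one solution of a consistent linear system.

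\paragraph{3. Penalty methods and error bounds.}
The rate $1/c$ for quadratic penalties goes back at least to~\citet{polyak1971}. \citet{friedlander2007} bound the distance from a regularized solution to the unregularized solution set for general convex programs. Estimating the distance to the set, without first finding a limit, is in the spirit of their work and of~\citet{hoffman1952}. None of these results is invoked here. The contribution is to note that the two elementary facts in Lemma~\ref{lem:key} already give the whole R-GTD theorem, including the term $K/c$.

\section{A singular three-state example}\label{app:toy}
We modify the toy example of~\citep{na2026} by doubling the second feature and changing the reward. There are three states and three actions, and action $j$ always leads to state $j$. The behavior policy is uniform, so $D^\beta=I/3$. In every state, the target policy chooses the actions with probabilities $(1/6,1/6,2/3)$, so this is every row of $P^\pi$. Rewards depend only on the current state. Take
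\[
\gamma=\frac9{10},\qquad
\Phi=\begin{bmatrix}1&0\\0&2\\1&2\end{bmatrix},\qquad
R^\pi=\begin{bmatrix}-2\\2\\0\end{bmatrix}.
\]
With $u=(1,-2)^\top$, direct computation gives
\[
B=\frac13\begin{bmatrix}2&2\\2&8\end{bmatrix},\qquad
M=-\tfrac16uu^\top,\qquad b=-\tfrac23u,\qquad u^\top B^{-1}u=6 .
\]
Hence $G=\frac16uu^\top$, $g=\frac23u$ and $\TG=\{\theta:u^\top\theta=-4\}$. The vector $p=(-2,1)^\top$ satisfies $Gp=Bp=-g$, so~\eqref{eq:normal} gives
\[
\theta_c=\frac{c}{c+1}\,p .
\]

\paragraph{The Euclidean formula for the limit fails.}
The limit of $\theta_c$ is $p=(-2,1)^\top$. The limit stated in~\citep[Lemma~4.3]{na2026} is the Euclidean projection of any GTD2 solution onto $\Null(G)^\perp=\operatorname{span}(u)$. That point is $-\frac45u=(-\frac45,\frac85)^\top\ne p$.

\paragraph{The order $1/c$ is sharp.}
Since $P^\pi R^\pi=0$, we have $V^\pi=R^\pi=\Phi p$, and so $\theta_*^\pi=p\in\TG$. The set $S$ is the line through $\Phi p$ with direction $\Phi(2,1)^\top=(2,2,4)^\top$, which is orthogonal to $\Phi p$. Therefore $\Pi_S(\Phi\theta_c)=\Phi p$, and the first two terms on the right of~\eqref{eq:main1} vanish. The left side equals $2\sqrt2/(c+1)$.

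\end{document}
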